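\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\im}{\mathrm{i}}

\begin{document}
\title{The first mistake of PageRank Nibble on the sparse directed stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The first mistake of PageRank Nibble}
\institute{}
\maketitle

\begin{abstract}
We ask how far down the ranking produced by PageRank Nibble one can read before meeting a vertex of the wrong community. Consider a directed stochastic block model with edge probabilities $a/n$ within and $b/n$ between two communities, and with a positive fraction of one community used as seeds. For all $a>b>0$ and all damping factors $c\in(0,1)$, the positions of the mistakes form a Poisson process on a scale $m_n$, where $\log m_n$ is of order $\log n/(\log\log n\cdot\log\log\log n\cdots)$. This falls short of the best possible ranking, which we also identify. For $a<b$, the top of the list switches between the two communities infinitely often as $n$ grows. The proofs rest on exact tail asymptotics for the limiting PageRank distribution. They also show that the largest PageRank in a sparse directed Erd\H{o}s--R\'enyi graph is of order $c^{\log^* n}\log n$, with Gumbel fluctuations.

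\keywords{PageRank Nibble \and directed stochastic block model \and extreme values \and large deviations \and iterated logarithm.}
\end{abstract}

\section{Introduction}

Personalized PageRank is a standard tool for expanding a set of known members of a community, called seeds. The PageRank Nibble algorithm of Andersen, Chung and Lang \cite{acl} sorts the vertices according to such a score and returns an initial segment of the list. On stochastic block models with growing degrees the scores concentrate, and this has been used in \cite{akl,czr,kuk} to analyze the method. With bounded average degrees they do not concentrate. Banerjee, Deka and Olvera-Cravioto \cite{bdo} studied this regime on the directed stochastic block model (dSBM), with edge probabilities $a/n$ inside and $b/n$ across two communities. Building on \cite{ghl}, they showed that the scores in each community have a limiting distribution, described by a pair of fixed-point equations. They then used its first two moments to bound the proportion of misclassified vertices when $b/a$ is small.

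In the sparse regime a positive proportion of mistakes cannot be avoided. A user who wants a few reliable new members, however, will only look at the top of the list. It is then natural to ask whether the top is free of mistakes, and where the first one occurs. Local weak convergence does not answer this, since it ignores any set of $o(n)$ vertices. One needs the extreme scores in both communities, with enough precision to compare two tails whose logarithms turn out to agree to first order.

The upper tail of PageRank has mostly been studied for power-law in-degrees, see e.g.\ \cite{clo,lo}. For the directed configuration model with out-degrees that are bounded and at least two, the authors of \cite{ccpq} show that the largest scale-free PageRank lies, up to constants, between the largest in-degree and $\log n$ times the largest in-degree. They also show that power-law in-degrees give power-law extreme scores. The extremes of the stationary distribution for bounded degrees are treated in \cite{cq}. Thin tails for fixed-point equations of the PageRank type were studied in \cite{gg,ad}, where logarithmic asymptotics of order $-x\log x$ are obtained. These results assume that a power sum of the weights is bounded, which fails for Poisson in-degrees. The work closest to ours in mechanism does not concern PageRank. It was shown in \cite{glmp}, and sharpened in \cite{fr}, that for fixed $r$ the largest ball of radius $r$ in a sparse Erd\H{o}s--R\'enyi graph has about $\log n/\log_{(r+1)}n$ vertices, where $\log_{(k)}$ is the $k$-fold logarithm. We are not aware of earlier asymptotics for the tail of PageRank with Poisson degrees, or for the position of the first mistake.

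PageRank discounts the vertices at distance $r$ by $c^r$, where $c$ is the damping factor. Heuristically, the largest score should therefore come from maximizing $c^r\log n/\log_{(r+1)}n$, which pushes $r$ up to the number $\log^*n$ of logarithms that can be taken. We prove that the largest score is indeed of order $c^{\log^*n}\log n$. We obtain the tail of the limiting distribution up to a factor $1+o(1)$, and show that the extreme scores in the graph behave like those of an independent sample. This gives the limit law of the position of the first mistake for all $a>b$. When $a<b$, each additional generation reverses the advantage, and neither community holds the top of the list for all large $n$.

\section{Main Results}

Fix $a,b>0$ and $c\in(0,1)$, and let
$$\kappa=\begin{bmatrix}a&b\\ b&a\end{bmatrix},\qquad d=\frac{a+b}{2}.$$
For even $n$, split $V_n=\{1,\dots,n\}$ into communities $\cC_1,\cC_2$ of size $n/2$. In the dSBM $G_n$, each ordered pair of distinct vertices $v\in\cC_i$, $w\in\cC_j$ is an edge with probability $\kappa_{ij}/n$, independently. The seed set $\cS$ is fixed before the edges are drawn and contains $\lfloor s_in/2\rfloor$ vertices of $\cC_i$, where $s_1\in(0,1]$ and $s_2\in[0,1]$. The setting of \cite{bdo}, which we call the \emph{Nibble setting}, is $s_1=s\in(0,1)$ and $s_2=0$. Taking $s_1=s_2=1$ gives ordinary PageRank.

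Let $Q_v=1(v\in\cS)$, and let $D_w^+$ be the out-degree of $w$. Put $P(w,v)=1/D_w^+$ if $(w,v)$ is an edge, and $P(w,v)=0$ otherwise. The scale-free PageRank vector solves $R=cRP+(1-c)Q$, so that
$$R_v=(1-c)Q_v+X_v,\qquad X_v=(1-c)\sum_{k\ge1}c^k(QP^k)_v .$$
In particular, $R_v=X_v$ when $v$ is not a seed.

The local limit of $G_n$ is a marked Galton--Watson tree. A node of type $i$ has independent Poisson$(\kappa_{ij}/2)$ numbers of children of types $j=1,2$. A node $u$ of type $j$ carries independent marks $Q_u$ and $\cD_u$, where $Q_u$ is Bernoulli$(s_j)$ and $\cD_u$ has the law of $\cD=1+\mathrm{Poisson}(d)$. Let $|u|$ be the depth of $u$, and let $\Pi_u$ be the product of $1/\cD_w$ over the non-root nodes $w$ on the path from $u$ to the root $\emptyset$, including $u$. For a root of type $i$, define
\begin{equation}\label{defX}
\cX^{(i)}=(1-c)\sum_{|u|\ge1}c^{|u|}\Pi_uQ_u,\qquad \cR^{(i)}=(1-c)Q_\emptyset+\cX^{(i)}.
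\end{equation}
The $\cR^{(i)}$ are the limiting scores of \cite[Theorem 1]{bdo}. For real $t$ and large $x$, let
$$\psi_i(t)=\log\bbE\big[e^{t\cX^{(i)}}\big],\qquad \tau_i(x)=(\psi_i')^{-1}(x),\qquad I_i(x)=\sup_t\{tx-\psi_i(t)\}.$$
For $y>1$ we write
$$\log^*y=\min\{k:\log_{(k)}y\le1\},\qquad \Lambda(y)=\prod_{k=1}^{\log^*y-1}\log_{(k)}y=\log y\cdot\log\log y\cdots .$$
The notation $f\asymp g$ means that $f/g$ is eventually bounded above and below by positive constants, which may depend on $a,b,c,s_1,s_2$. We write $\Rightarrow$ for weak convergence, and w.h.p.\ for ``with probability tending to one''.

We begin with the tails of the limiting scores.

\begin{theorem}\label{thm:tail}
For $i=1,2$, the function $\psi_i$ is finite everywhere. As $x\to\infty$, with $t=\tau_i(x)$ and locally uniformly in $y\in\mathbb{R}$,
\begin{equation}\label{exact}
\bbP\left(\cX^{(i)}>x+\frac yt\right)\sim e^{-y}\,\frac{e^{-I_i(x)}}{t\sqrt{2\pi\psi_i''(t)}} .
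\end{equation}
Moreover, $\tau_1(x)\sim\tau_2(x)$ and
\begin{equation}\label{logtail}
-\log\bbP(\cR^{(i)}>x)\sim-\log\bbP(\cX^{(i)}>x)\sim x\,\tau_i(x)\asymp x\,c^{-\log^*x}.
\end{equation}
\end{theorem}

The corresponding quantity for the in-degree is asymptotic to $x\log x$. Thus PageRank has a much heavier tail than the in-degree, and is only barely lighter than exponential. The next theorem describes the largest scores in the finite graph.

\begin{theorem}\label{thm:ext}
Let $A_n\subseteq\cC_i$ be deterministic sets with $|A_n|\asymp n$; if $a=b$, any $A_n\subseteq V_n$ with $|A_n|\asymp n$ is allowed. There exist $x_n$ with $|A_n|\,\bbP(\cX^{(i)}>x_n)\to1$. For any such sequence let $t_n=\tau_i(x_n)$ and $\Delta_n=\psi_i(t_n)$. Then
\begin{equation}\label{orders}
t_n\asymp c^{-\log^*n},\qquad x_n\sim\frac{\log n}{t_n},\qquad \Delta_n\asymp\frac{\log n}{\Lambda(\log n)} .
\end{equation}
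The points $\{t_n(X_v-x_n):v\in A_n\}$ converge weakly, on $(-\infty,\infty]$, to a Poisson process with intensity $e^{-y}dy$. For every $\epsilon>0$, w.h.p.\ a vertex maximizing $X_v$ over $A_n$ has between $(1-\epsilon)\Delta_n$ and $(1+\epsilon)\Delta_n$ in-neighbors, and all but at most $\epsilon\Delta_n$ of them have out-degree one.
\end{theorem}

\begin{corollary}
For ordinary PageRank on the directed Erd\H{o}s--R\'enyi graph with edge probability $d/n$, w.h.p.
$$\max_{v\in V_n}R_v\asymp c^{\log^*n}\log n,$$
and the maximum has Gumbel fluctuations of order $c^{\log^*n}$. The in-degree of the top-ranked vertex, divided by the largest in-degree, tends to zero in probability.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:ext} with $a=b=d$, $s_1=s_2=1$ and $A_n=V_n$. The largest in-degree is asymptotic in probability to $\log n/\log\log n$, while $\Delta_n=o(\log n/\log\log n)$. \qed
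\end{proof}

We now turn to our main question. In the Nibble setting, list the vertices of $V_n\setminus\cS$ in decreasing order of $R_v$, breaking ties arbitrarily. Let $T_{n,k}$ be the position of the $k$th member of $\cC_2$ in the list, so that $T_{n,1}$ is the position of the first mistake. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$.

\begin{theorem}\label{thm:first}
Consider the Nibble setting with $a>b$. Take $x_n$ and $\Delta_n$ from Theorem~\ref{thm:ext} with $A_n=\cC_2$, and let $m_n=|\cC_1\setminus\cS|\,\bbP(\cX^{(1)}>x_n)$. Then, for every $k$,
$$\left(\frac{T_{n,1}}{m_n},\dots,\frac{T_{n,k}}{m_n}\right)\Rightarrow(\Gamma_1,\dots,\Gamma_k),$$
and
$$\log m_n\sim\Delta_n\log\frac ab\asymp\frac{\log n}{\Lambda(\log n)}=\frac{\log n}{\log\log n\cdot\log\log\log n\cdots}.$$
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:ext}, $\Delta_n$ is asymptotically the in-degree of the first wrong vertex. So each of its in-edges delays its appearance by a factor of about $a/b$. No lower bound on $a-b$, on $d$ or on $s$ is needed: the top of the list is correct even if the bulk of the ranking is close to a random guess.
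\end{remark}

When $a<b$ the seeds point mostly to $\cC_2$, and one might expect the top of the list to lie in $\cC_2$ for all large $n$. This is false for every choice of the parameters.

\begin{theorem}\label{thm:alt}
Consider the Nibble setting with $a<b$. There exist $\epsilon>0$ and even integers $n_k$ with $\log^*n_k=k+O(1)$ such that the following holds w.h.p.\ as $k\to\infty$. In $G_{n_k}$, the first $\exp(\epsilon\log n_k/\Lambda(\log n_k))$ vertices of the list all belong to $\cC_1$ if $k$ is even, and all belong to $\cC_2$ if $k$ is odd.
\end{theorem}

\section{Proofs}

We first study the tree, then transfer the results to the graph, and finally compare the two communities. The letters $C$ and $\epsilon$ denote positive constants that may change from line to line. Define
$$q_j(t)=1-s_j+s_je^{(1-c)t},\qquad M_j(t)=\bbE\big[e^{t\cR^{(j)}}\big]=q_j(t)e^{\psi_j(t)},\qquad \ell_j=\log M_j,$$
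and let $M=\max(M_1,M_2)$ and $\ell=\log M$. Splitting \eqref{defX} over the children of the root shows that $\cX^{(i)}$ is compound Poisson. Its L\'evy measure is $\nu_i=\sum_j\frac{\kappa_{ij}}2\,\mathrm{Law}(c\cR^{(j)}/\cD)$, with $\cD$ independent of $\cR^{(j)}$, and has total mass $d$. Hence
\begin{equation}\label{F}
F_i(t):=\psi_i(t)+d=\int e^{ty}\,\nu_i(dy)=\sum_{j=1}^2\frac{\kappa_{ij}}2\,\bbE\big[M_j(ct/\cD)\big].
\end{equation}
The same identity relates the sums truncated at depths $k+1$ and $k$. Each of $\nu_1,\nu_2$ is at most a constant multiple of the other, so $F_1\asymp F_2$ and $F_1'\asymp F_2'$.

For $y>e$ we have $\Lambda(y)=\log y\cdot\Lambda(\log y)$. By induction $\Lambda(y)\le y$, and therefore $\log y\le\Lambda(y)\le(\log y)^2$ for $y>e$. We also need to know that bounded errors do not affect iterated logarithms.

\begin{lemma}\label{lem:log}
Let $u_0,\dots,u_K\ge2C_0+10$ satisfy $u_K\le C_1$ and $|u_{k+1}-\log u_k|\le C_0$ for $k<K$. Then, with constants depending only on $C_0$ and $C_1$,
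$$K=\log^*u_0+O(1),\qquad\sum_{k=0}^Ku_k^{-1/2}=O(1),\qquad\prod_{k=1}^Ku_k\asymp\Lambda(u_0).$$
Also, if $y,y'\to\infty$ with $\log y\asymp\log y'$, then $\log^*y=\log^*y'+O(1)$ and $\Lambda(y)\asymp\Lambda(y')$.
\end{lemma}
\begin{proof}
The logarithm is $\frac12$-Lipschitz on $[10,\infty)$, so induction gives $|u_k-\log_{(k)}u_0|\le2C_0$ for $k\le K$. Thus $10\le\log_{(K)}u_0\le C_1+2C_0$, which gives the first claim. Since $y\ge2\log y$, both $\log_{(k)}u_0$ and $u_k$ are at least $5\cdot2^{K-k}$. This gives the second claim, and also $\sum_k|\log(u_k/\log_{(k)}u_0)|=O(1)$, which gives the third. For the last statement take $u_0=\log y$ and $u_k=\log_{(k+1)}y'$ for $k\ge1$, stopping at the last term that is at least $2C_0+10$. \qed
\end{proof}

The following lemma says that $F_i$ grows like a tower of exponentials, whose height increases by one each time $t$ is divided by $c$.

\begin{lemma}\label{lem:growth}
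The functions $F_i$ are finite everywhere, and the following hold as $t\to\infty$.
\begin{enumerate}
\item[(a)] $F_i(t)\ge\exp(e^{\epsilon t})$, and
\begin{equation}\label{rec}
F_i(t)=\frac{e^{-d}}2\sum_j\kappa_{ij}M_j(ct)+O\big(M(ct)^{1/2}\big)\asymp M(ct).
\end{equation}
\item[(b)] $t\asymp c^{-\log^*F_i(t)}$ and $tF_i'(t)\asymp F_i(t)\Lambda(F_i(t))$.
\item[(c)] The derivatives satisfy $F_i\le F_i^{(k)}\le CF_i(\log F_i)^{2k}$ for $k=1,2,3$.
\item[(d)] If $x\asymp x'\to\infty$, then $\tau_i(x)\sim\tau_j(x')$ for all $i,j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\eta>0$ such that $(1-c)t+e^{2ct}-1\le2t$ on $[0,\eta]$. By convexity,
$$d\,\bbE[e^{2ct/\cD}-1]\le d\,\bbE[1/\cD]\,(e^{2ct}-1)\le e^{2ct}-1 .$$
Induction on the truncation depth in \eqref{F} now gives $M_j(t)\le e^{2t}$ on $[0,\eta]$. By \eqref{F}, finiteness at $ct$ implies finiteness at $t$, so $M_j$ and $F_i$ are finite everywhere.

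(a) We have $\bbP(\cD=1)=e^{-d}$, and $M_j(ct/2)\le M_j(ct)^{1/2}$ by Jensen's inequality. This gives \eqref{rec}. Starting from $M(t)\ge s_1e^{(1-c)t}$ and applying \eqref{rec} twice gives the lower bound. We record that
\begin{equation}\label{ell}
\ell_j=F_j+O(t),\qquad\ell_j'=F_j'+O(1),\qquad\ell_j''=F_j''+O(1),\qquad\ell\asymp F_i .
\end{equation}

(b) By \eqref{rec} and \eqref{ell}, there is $C_0$ with $|\ell(ct)-\log\ell(t)|\le C_0$ for all large $t$. Fix a large $t_0$. For $t\ge t_0$, let $K$ be the first integer with $c^Kt<t_0$, and put $u_k=\ell(c^kt)$. Lemma~\ref{lem:log} applies, so $t\asymp c^{-K}\asymp c^{-\log^*F_i(t)}$.

Next let $H_i(t)=tF_i'(t)/F_i(t)$. Since $\log F_i$ is convex, $H_i(t)\ge\log(F_i(t)/d)\ge1$ for large $t$. Write $r=ct$. By convexity and Jensen's inequality, $\frac r2M_j'(r/2)\le2M_j(3r/4)\le2M(r)^{3/4}$. Differentiating \eqref{F} and using \eqref{ell}, we get
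\begin{align*}
tF_i'(t)&=\frac{e^{-d}}2\sum_j\kappa_{ij}\,rM_j'(r)+O\big(M(r)^{3/4}\big)\\
&=\frac{e^{-d}}2\sum_j\kappa_{ij}M_j(r)\big(\ell_j(r)+O(r)\big)H_j(r)+O\big(M(r)^{3/4}\big).
\end{align*}
Since $ze^{-z}\le1$, we have $0\le M_j(\ell-\ell_j)\le M$. Hence, at the point $r$,
$$\sum_j\kappa_{ij}M_j\,(\ell_j+O(r))=(\ell+O(r))\sum_j\kappa_{ij}M_j .$$
Divide by \eqref{rec}, and note that $r=o(\ell(r)^{1/2})$ by (a). If $t_0$ is large enough, then for $t\ge t_0$,
$$u_1\big(1-u_1^{-1/2}\big)\min_jH_j(ct)\le H_i(t)\le u_1\big(1+u_1^{-1/2}\big)\max_jH_j(ct).$$
We iterate this $K$ times. The $H_j$ are bounded above and below on $[ct_0,t_0]$, so Lemma~\ref{lem:log} gives $H_i(t)\asymp\prod_{k=1}^Ku_k\asymp\Lambda(F_i(t))$.

(c) By (a) and (b), $1\le F_i'/F_i\le(\log F_i)^2$ for large $t$. The lower bounds follow from Jensen's inequality, which gives $F_i^{(k)}/F_i\ge(F_i'/F_i)^k$. For the upper bounds, let $g=\log F_i(t)$ and $h=g^{-2}$. Since $(1/\log F_i)'\ge-1$, we have $\log F_i(t+h)\le g^2/(g-1)\le g+2$. Using $y^k\le k!\,h^{-k}e^{hy}$ in \eqref{F} gives $F_i^{(k)}(t)\le k!\,e^2g^{2k}F_i(t)$.

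(d) The function $F_j'$ is log-convex, so $F_j'((1+\epsilon)t)\ge F_j'(t)^{1+\epsilon}F_j'(0)^{-\epsilon}$. As $F_1'\asymp F_2'\to\infty$, we get $F_j'((1+\epsilon)t)/F_i'(t)\to\infty$ for all $i,j$ and every $\epsilon>0$. This implies (d). \qed
\end{proof}

The proof of Theorem~\ref{thm:tail} uses the classical combination of exponential tilting and a local limit estimate, as in \cite{br,hayman}. The fixed-point equation supplies the required decay of the characteristic function.

\begin{proof}[of Theorem~\ref{thm:tail}]
Write $F=F_i(t)$ and $\sigma^2=F_i''(t)$. Let $\bbP_t$ be the law of the tree tilted by $e^{t\cX^{(i)}-\psi_i(t)}$. Under $\bbP_t$, the variable $\cX^{(i)}$ is compound Poisson with L\'evy measure $e^{ty}\nu_i(dy)$, mean $x$ and variance $\sigma^2$. With $W=t(\cX^{(i)}-x)$,
\begin{equation}\label{tilt}
\bbP(\cX^{(i)}>x+y/t)=e^{-I_i(x)}\,\bbE_t\big[e^{-W}1(W>y)\big].
\end{equation}
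Let $\phi$ be the characteristic function of $\cX^{(i)}-x$ under $\bbP_t$. Its exponent differs from $-\sigma^2\xi^2/2$ by at most $|\xi|^3F_i'''(t)/6$. By Lemma~\ref{lem:growth}(c), $\phi(\xi/\sigma)\to e^{-\xi^2/2}$ for every $\xi$. Also $|\phi(\xi)|\le e^{-\sigma^2\xi^2/3}$ for $|\xi|\le\xi_0$, where $\xi_0:=F_i''(t)/F_i'''(t)\ge F^{-o(1)}$.

Now let $\xi_0\le|\xi|\le t^2$. Put $U_j(t,\xi)=\int(1-\cos\xi y)e^{ty}\nu_j(dy)$, so that
$$|\phi(\xi)|=e^{-U_i(t,\xi)}\qquad\text{and}\qquad|M_j(t+\im\xi)|\le M_j(t)e^{-U_j(t,\xi)}.$$
Choose $j$ with $M_j(ct)=M(ct)$, and keep only the part of $\nu_i$ that comes from children of type $j$ with $\cD=1$. By \eqref{rec},
$$U_i(t,\xi)\ge\frac{e^{-d}\kappa_{ij}}2\big(M_j(ct)-|M_j(ct+\im c\xi)|\big)\ge\epsilon F\big(1-e^{-U_j(ct,c\xi)}\big).$$
Let $k=\lceil|\xi|\rceil$. Children that are childless seeds with $\cD=k$ give $\nu_j$ an atom at $c(1-c)/k$, of mass at least $\epsilon\,\bbP(\cD=k)\ge e^{-Ct^3}$. By Lemma~\ref{lem:growth}(a), $e^{-Ct^3}=F^{-o(1)}$. Hence
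$$U_j(ct,c\xi)\ge\epsilon\,e^{-Ct^3}\min(1,\xi^2)\ge F^{-o(1)},$$
and so $|\phi(\xi)|\le\exp(-F^{1-o(1)})$, uniformly in this range.

Let $f$ be a continuous integrable function whose Fourier transform $\hat f$ has compact support. Fourier inversion and the bounds above give
$$t\sigma\,\bbE_t[f(W)]=\frac1{2\pi}\int\hat f\Big(\frac{\xi}{t\sigma}\Big)\phi\Big(\frac\xi\sigma\Big)d\xi\longrightarrow\frac1{\sqrt{2\pi}}\int f .$$
The function $w\mapsto e^{-w}1(w>y)$ lies between two such functions whose integrals are arbitrarily close \cite{gv}. Together with \eqref{tilt}, this proves \eqref{exact} for fixed $y$. Local uniformity follows from monotonicity in $y$.

By Lemma~\ref{lem:growth}, $x=F^{1+o(1)}$ and $t\sigma=x^{1/2+o(1)}$. Therefore
\begin{equation}\label{rough}
\log\bbP(\cX^{(i)}>x)=-I_i(x)+O(\log x).
\end{equation}
Part (b) of that lemma gives $I_i(x)=tx-\psi_i(t)\sim tx$ and, with Lemma~\ref{lem:log}, $t\asymp c^{-\log^*x}$. The remaining claims follow from part (d) and $\cX^{(i)}\le\cR^{(i)}\le\cX^{(i)}+1$. \qed
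\end{proof}

To pass to the graph, we need a comparison with the tree that stays accurate for events of probability about $1/n$. Let
$$L=\lceil(\log\log n)^2\rceil,\qquad X_v^L=(1-c)\sum_{k=1}^Lc^k(QP^k)_v .$$
Given distinct roots $v_1,\dots,v_m$, run a breadth-first search from all of them along inbound edges, up to depth $L$. When a vertex $u$ is processed, reveal only the pairs $(w,u)$ with $w$ not yet discovered, and list the new children of $u$ in uniformly random order. This produces a forest on the set $B$ of vertices from which some root can be reached in at most $L$ steps. Next reveal the pairs in $B\times(V_n\setminus B)$. Mark each non-root $w\in B$ with its community, with $Q_w$, and with
$$\cD_w=1+\#\{\text{edges from $w$ to }V_n\setminus B\}\le D_w^+ .$$
Let $\cT=\cT(v_1,\dots,v_m)$ be the resulting ordered marked forest, with vertex names removed. The edges inside $B$ that are not in the forest are called \emph{surplus} edges, and $\chi$ denotes their number. We call the tuple of roots \emph{clean} if $\chi=0$.

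Let $\cT^*$ consist of $m$ independent marked Galton--Watson trees cut at depth $L$, started from the types of $v_1,\dots,v_m$, with the roots left unmarked. A forest of depth at most $L$ is \emph{small} if all its offspring numbers and marks $\cD_w$ are at most $\log n$; it then has $n^{o(1)}$ nodes. Let $\cG$ be the event that all in- and out-degrees in $G_n$ are at most $\log n$. On $\cG$ every $\cT$ is small. The expected size of $\cT^*$ is $n^{o(1)}$, so both $\bbP(\cG^c)$ and $\bbP(\cT^*\text{ is not small})$ are $n^{-\omega(1)}$, that is, smaller than every power of $n$.

\begin{lemma}\label{lem:explore}
Fix $m$ and $k$. Uniformly over the roots and over small forests $f$,
$$\bbP(\cT=f)=(1+o(1))\,\bbP(\cT^*=f),\qquad\bbP(\chi\ge k\mid\cT=f)\le n^{-k+o(1)}.$$
\end{lemma}
\begin{proof}
Apart from the random orderings, $\cT$ is determined by $n^{o(1)}$ successive counts. These are the numbers of children of each community and seed status, and the numbers of out-neighbors in each community outside $B$. Given the past, each count that is not identically zero is binomial, with $\alpha n+O(n^{o(1)})$ trials and success probability $\kappa_{ij}/n$, for a constant $\alpha>0$. The corresponding count in $\cT^*$ is Poisson$(\alpha\kappa_{ij})$. At values up to $\log n$, the ratio of the two mass functions is $1+O(n^{-1+o(1)})$, and multiplying these ratios proves the first claim. Every surplus edge is one of at most $|B|^2$ unrevealed pairs, which proves the second. \qed
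\end{proof}

For a node $u$ of a marked forest, let $Y_u$ and $Z_u$ be the sums
$$(1-c)\sum_{|w|\ge1}c^{|w|}\Pi_wQ_w\qquad\text{and}\qquad\sum_{|w|\ge0}c^{|w|/2}\Pi_w,$$
computed in the subtree rooted at $u$. Let $\bar Y$ and $\bar Z$ be their maxima over all nodes. For every root $v$ of $\cT$,
\begin{equation}\label{walks}
X_v^L\le Y_v+\frac{c\chi}{1-c}(\bar Y+1),\qquad\sum_{k=0}^Lc^{k/2}(\mathbf 1P^k)_v\le\Big(1+\frac{\chi}{1-\sqrt c}\Big)\bar Z,
\end{equation}
and $X_v^L=Y_v$ if $\chi=0$. To see this, note that every walk of length at most $L$ ending at $v$ stays in $B$. The walks with no surplus edge contribute at most $Y_v$ to $X_v^L$. Consider the walks whose first surplus edge is $(p,p')$. Their initial segments up to $p$ have total weight at most $Y_p+1$, the edge has weight at most $c$, and their final segments have total weight at most $\sum_kc^kP^k(p',v)\le1/(1-c)$. The second inequality is proved in the same way.

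\begin{lemma}\label{lem:trunc}
W.h.p., $0\le X_v-X_v^L\le1/\log n$ for all $v\in V_n$. On the Galton--Watson tree, the nodes of depth greater than $L$ contribute at most $1/\log n$ to $\cX^{(i)}$, except with probability $n^{-\omega(1)}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:growth} with damping factor $\sqrt c$ and $s_1=s_2=1$. It shows that the sum $Z=\sum_uc^{|u|/2}\Pi_u$ over the whole tree has all exponential moments, so $\bbP(Z>\log n)=n^{-\omega(1)}$. The nodes of depth greater than $L$ contribute at most $c^{L/2}Z$, which proves the second claim.

By the branching property, $\bbP(\bar Z>\log n)=n^{-\omega(1)}$ in $\cT^*$ as well. By Lemma~\ref{lem:explore} with $m=1$, w.h.p.\ every vertex has $\bar Z\le\log n$ and $\chi\le1$. On this event, \eqref{walks} shows that $\beta_k:=\max_v(\mathbf 1P^k)_v\le Cc^{-k/2}\log n$ for $k\le L$. In particular $\beta_L\le c^{-3L/4}$ for large $n$. Since $\beta_{k+l}\le\beta_k\beta_l$, we get $\beta_k\le Cc^{-3k/4}\log n$ for all $k$. Hence $X_v-X_v^L\le\sum_{k>L}c^k\beta_k=O(c^{L/4}\log n)=o(1/\log n)$. \qed
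\end{proof}

For the next two lemmas, fix $z_n\to\infty$ with $z_n\tau_1(z_n)\sim\log n$, and call $v$ \emph{high} if $X_v^L>z_n$. By \eqref{logtail}, Lemma~\ref{lem:growth}(d) and the branching property, in $\cT^*$ we have
\begin{equation}\label{alpha}
\bbP(\bar Y+1\ge\alpha z_n)\le n^{-\alpha+o(1)}\qquad\text{for every fixed }\alpha>0.
\end{equation}
A vertex passes on at most a fraction $c$ of its score, and this keeps high vertices apart.

\begin{lemma}\label{lem:apart}
There is $\epsilon>0$ such that, with probability $1-O(n^{-\epsilon})$, every high vertex and every pair of high vertices is clean.
\end{lemma}
\begin{proof}
We may restrict to small forests. For $m\in\{1,2\}$ given roots, it suffices to show that they are all high and $\chi\ge1$ with probability $O(n^{-m-\epsilon})$. Lemma~\ref{lem:explore} disposes of the case $\chi>m$. If $\chi=m$ and a root is high, then \eqref{walks} gives $\bar Y+1\ge\alpha z_n$ with $\alpha=(1-c)/(1+c)$. By \eqref{alpha} and Lemma~\ref{lem:explore}, this case has probability at most $n^{-m-\alpha+o(1)}$.

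There remains the case $m=2$, $\chi=1$. Name the roots $v,v'$ so that the surplus edge ends in the tree of $v'$. No walk in $B$ that ends at $v$ can use this edge, so $Y_v\ge X_v^L>z_n$. If the edge also starts in the tree of $v'$, the proof of \eqref{walks} shows that some node $u$ of that tree has $Y_u+1\ge\alpha z_n$. If it starts in the tree of $v$, then a walk that crosses it must continue along the unique forest path to $v'$. In that case
$$z_n<X_{v'}^L\le Y_{v'}+c(\bar Y+1),$$
so either $\bar Y+1\ge z_n/\sqrt c$ or $Y_{v'}\ge(1-\sqrt c)z_n$.

The two trees of $\cT^*$ are independent. By \eqref{alpha}, in each of these situations $\cT$ belongs to a set of forests that has probability $O(n^{-1-\epsilon})$ under the law of $\cT^*$. By Lemma~\ref{lem:explore}, the surplus edge costs a further factor $n^{-1+o(1)}$. \qed
\end{proof}

\begin{lemma}\label{lem:count}
Let $A_n$ be as in Theorem~\ref{thm:ext}. Let $\cA_n$ be a set of marked trees, invariant under reordering of children, whose roots satisfy $Y_\emptyset>z_n$. Let $N$ be the number of clean $v\in A_n$ with $\cT(v)\in\cA_n$, and let $\mu_n=|A_n|\,\bbP(\cT^*\in\cA_n)$, where $\cT^*$ has one root of type $i$. If $\mu_n\to\mu\in[0,\infty)$, then $N\Rightarrow\mathrm{Poisson}(\mu)$. If $\mu_n\to\infty$, then $N/\mu_n\to1$ in probability.
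\end{lemma}
\begin{proof}
We may assume that all trees in $\cA_n$ are small. The vertices counted by $N$ are high, and $\mu_n\le n^{o(1)}$ by \eqref{alpha}. Let $N_m$ be the number of clean ordered $m$-tuples of distinct counted vertices. A tuple is clean exactly when its members are clean and their depth-$L$ in-neighborhoods are disjoint, with no edges between them. In that case the joint forest consists of the individual trees. Lemma~\ref{lem:explore} therefore gives $\bbE[N_m]=(1+o(1))\mu_n^m$.

By the same description, a tuple with $m\ge2$ is clean if all its pairs are, and two clean vertices form a clean pair unless they are within undirected distance $2L+1$. On $\cG$, each vertex has $n^{o(1)}$ others within this distance, so $N\le n^{o(1)}+N_m^{1/m}$. Since $\bbP(\cG^c)=n^{-\omega(1)}$, it follows that $\bbE[N^m]\le n^{o(1)}$ for every fixed $m$.

Let $(N)_m=N(N-1)\cdots(N-m+1)$. On the event of Lemma~\ref{lem:apart} we have $(N)_m=N_m$, so the Cauchy--Schwarz inequality gives
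$$0\le\bbE[(N)_m-N_m]\le C\,\bbE[N^{2m}]^{1/2}n^{-\epsilon/2}\to0 .$$
Thus $\bbE[(N)_m]=(1+o(1))\mu_n^m+o(1)$. The two claims follow from the method of moments and from Chebyshev's inequality. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ext}]
The right-hand side of \eqref{exact} with $y=0$ is continuous in $x$ and tends to zero, so $x_n$ exists. By \eqref{logtail} and Lemma~\ref{lem:growth}(b),
$$\log n\sim t_nx_n\asymp\Delta_n\Lambda(\Delta_n).$$
Hence $\log\Delta_n\sim\log\log n$, and \eqref{orders} follows from Lemmas~\ref{lem:log} and \ref{lem:growth}(b).

Take $z_n=x_n-1$. We have $t_n\to\infty$, $t_n=o(\log n)$ and $\tau_j(x_n)\sim t_n$. So Theorem~\ref{thm:tail} and Lemma~\ref{lem:trunc} show that, in $\cT^*$ with a root of either type $j$,
\begin{equation}\label{ratio}
\bbP(Y_\emptyset>x_n+y/t_n)\sim e^{-y}\,\bbP(\cX^{(j)}>x_n)\qquad\text{for every }y.
\end{equation}
Let $J$ be a finite union of intervals that is bounded below. By Lemma~\ref{lem:apart}, w.h.p.\ all high vertices are clean, and clean vertices have $X_v^L=Y_v$. By Lemma~\ref{lem:count} and \eqref{ratio}, the number of $v\in A_n$ with $t_n(X_v^L-x_n)\in J$ converges weakly to a Poisson variable with mean $\int_Je^{-y}dy$. Since the limiting process is simple, this implies convergence of the point processes \cite[Chapter 16]{kallenberg}. By Lemma~\ref{lem:trunc}, replacing $X^L_v$ by $X_v$ moves every point by at most $t_n/\log n\to0$, w.h.p.

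For the last claim, let $E$ be the event that the number of children of the root lies outside $[(1-\epsilon)\Delta_n,(1+\epsilon)\Delta_n]$, or that more than $\epsilon\Delta_n$ of them have $\cD\ge2$. Under $\bbP_{t_n}$ these two numbers are Poisson, with means $\Delta_n+d$ and $O(\Delta_n^{1/2})$, by \eqref{F} and \eqref{rec}. Thus $\bbP_{t_n}(E)\le e^{-\epsilon'\Delta_n}$ for some $\epsilon'>0$. Using \eqref{rough},
$$|A_n|\,\bbP(\cX^{(i)}>z_n,\,E)\le|A_n|\,e^{-I_i(x_n)+t_n-\epsilon'\Delta_n}\le x_n^{O(1)}e^{-\epsilon'\Delta_n}\to0 .$$
By Lemma~\ref{lem:count}, w.h.p.\ no clean high vertex of $A_n$ has its tree in $E$. The maximizer is w.h.p.\ high and clean, and in a clean tree the marks $\cD_w$ are the true out-degrees. \qed
\end{proof}

It remains to compare the two communities. Here $I_1(x)\sim I_2(x)$, and the next lemma extracts their difference. Like the preceding results, it holds along any subsequence of values of $n$.

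\begin{lemma}\label{lem:leader}
In the Nibble setting, let $\{i,i'\}=\{1,2\}$, and take $x_n,t_n,\Delta_n$ from Theorem~\ref{thm:ext} with $A_n=\cC_i\setminus\cS$. Suppose that for some $j$,
$$\frac{M_j(ct_n)}{M_{3-j}(ct_n)}\to\infty\qquad\text{and}\qquad\rho:=\frac{\kappa_{i'j}}{\kappa_{ij}}>1 .$$
Let $m_n=|\cC_{i'}\setminus\cS|\,\bbP(\cX^{(i')}>x_n)$. Then $\log m_n\sim\Delta_n\log\rho$, and the positions of the first $k$ members of $\cC_i$ in the list, divided by $m_n$, converge weakly to $(\Gamma_1,\dots,\Gamma_k)$.
\end{lemma}
\begin{proof}
Let $\lambda=c\,\ell_j'(ct_n)$ and fix $h\in\mathbb{R}$. By \eqref{ell} and Lemma~\ref{lem:growth}(c), $(1/\ell_j')'\to0$. Hence $\ell_j'\sim\ell_j'(ct_n)$ uniformly between $ct_n$ and $c(t_n+h/\lambda)$. Between these two points, $\ell_j$ changes by $h+o(1)$, and $\ell_{3-j}$ changes by $O(1)$ because $\ell_1'\asymp\ell_2'$. So the term with index $j$ dominates \eqref{rec} at both $t_n$ and $t_n+h/\lambda$, and
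$$\frac{\psi_i(t_n+h/\lambda)}{\Delta_n}\to e^h,\qquad\frac{\psi_{i'}(t_n+h/\lambda)}{\Delta_n}\to\rho e^h .$$
These functions of $h$ are convex, so their derivatives converge too. In particular $x_n/(\lambda\Delta_n)\to1$. Since $I_i(x_n)=t_nx_n-\Delta_n$,
\begin{align*}
\frac{I_{i'}(x_n)-I_i(x_n)}{\Delta_n}&=1+\sup_h\left\{\frac{hx_n}{\lambda\Delta_n}-\frac{\psi_{i'}(t_n+h/\lambda)}{\Delta_n}\right\}\\
&\longrightarrow1+\sup_h\{h-\rho e^h\}=-\log\rho .
\end{align*}
The suprema converge because the functions are concave and their limit tends to $-\infty$ as $h\to\pm\infty$. By \eqref{rough} and the choice of $x_n$,
$$\log m_n=I_i(x_n)-I_{i'}(x_n)+O(\log x_n)\sim\Delta_n\log\rho .$$

Let $N'(y)$ be the number of $v\in\cC_{i'}\setminus\cS$ with $t_n(X_v-x_n)>y$. Since $m_n\to\infty$, Lemmas~\ref{lem:trunc}--\ref{lem:count} and \eqref{ratio} give $N'(y)/m_n\to e^{-y}$ in probability. By monotonicity, this holds locally uniformly in $y$. Let $y_k$ be the $k$th largest value of $t_n(X_v-x_n)$ over $\cC_i\setminus\cS$. By Theorem~\ref{thm:ext}, $(e^{-y_1},\dots,e^{-y_k})\Rightarrow(\Gamma_1,\dots,\Gamma_k)$. For every $\eta>0$, the position of the $k$th member of $\cC_i$ lies between $N'(y_k)$ and $N'(y_k-\eta)+k$. The claim follows. \qed
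\end{proof}

\begin{proof}[of Theorem~\ref{thm:first}]
By \eqref{F},
$$\psi_1(t)-\psi_2(t)=\frac{a-b}2\,\bbE\big[M_1(ct/\cD)-M_2(ct/\cD)\big].$$
Since $a>b$ and $q_1\ge q_2=1$ on $[0,\infty)$, induction on the truncation depth gives $\psi_1\ge\psi_2$ there. Hence $M_1(t)/M_2(t)\ge q_1(t)\to\infty$. Lemma~\ref{lem:leader} applies with $i=2$, $j=1$ and $\rho=a/b$. \qed
\end{proof}

For $a<b$, a large imbalance between $M_1$ and $M_2$ is reversed and amplified each time $t$ is divided by $c$. The difficulty is to rule out that the two functions stay balanced forever, which we do by analytic continuation.

\begin{proof}[of Theorem~\ref{thm:alt}]
Let $\delta=\ell_1-\ell_2=\log q_1+F_1-F_2$. By \eqref{rec},
\begin{equation}\label{flip}
\delta(t/c)=-\frac{(b-a)e^{-d}}2\big(M_1(t)-M_2(t)\big)+O\big(M(t)^{1/2}\big),
\end{equation}
and $|M_1-M_2|=M(1-e^{-|\delta|})$. So there is $t_1$ with the following property: if $t\ge t_1$ and $|\delta(t)|\ge1$, then $\delta(t/c)$ has the opposite sign and $|\delta(t/c)|\ge\epsilon M(t)\ge1$. We also take $t_1$ so large that $\log q_1(z)$ has an analytic branch of size $O(|z|)$ on $\mathrm{Re}\,z\ge t_1$. Since the $F_i$ are entire, $\delta$ is analytic there.

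We claim that $|\delta(t)|\ge1$ for some $t\ge t_1$. Suppose not. Then \eqref{flip} gives $|M_1-M_2|=O(M^{1/2})$, and hence
\begin{equation}\label{tiny}
\log|\delta(t)|\le-\ell(t)/2+O(1)\qquad\text{for real }t\ge t_1 .
\end{equation}
For large $T$ consider the slit rectangle
$$\Omega_T=\{z:\ t_1<\mathrm{Re}\,z<T+2,\ |\mathrm{Im}\,z|<1\}\setminus[T,T+1].$$
Since $|F_i(z)|\le F_i(\mathrm{Re}\,z)$, \eqref{rec} gives $\log|\delta|\le\ell(cT+2)+O(1)$ on $\Omega_T$. Fix a real $z_0>t_1+1$. The harmonic measure of the slit seen from $T-1$ is bounded below by a constant. By Harnack's inequality along the real axis, seen from $z_0$ it is at least $e^{-CT}$. The two-constants theorem \cite[Section 4.3]{ransford} for the subharmonic function $\log|\delta|$, together with \eqref{tiny}, gives
$$\log|\delta(z_0)|\le-\tfrac13e^{-CT}\ell(T)+\ell(cT+2)+O(1).$$
Jensen's inequality for the probability measure $\nu_i/d$ and \eqref{ell} show that, for large $T$, $\ell(cT+2)\le\ell(\sqrt c\,T)=O(\ell(T)^{\sqrt c})$. By Lemma~\ref{lem:growth}(a), the right-hand side above therefore tends to $-\infty$ as $T\to\infty$. Thus $\delta$ vanishes on a half-line, and $q_1=e^{F_2-F_1}$ on all of $\mathbb{C}$. This is impossible, because $q_1(z)=0$ when $e^{(1-c)z}=-(1-s)/s$. The claim is proved.

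Consequently there is $r_0\ge t_1$ with $\delta(r_0)\ge1$, and the points $r_k=r_0c^{-k}$ satisfy $(-1)^k\delta(r_k)\to\infty$. Let $i=2$ for even $k$ and $i=1$ for odd $k$, and define
$$n_k=2\left\lceil\frac1{(1-s_i)\,\bbP(\cX^{(i)}>\psi_i'(r_k))}\right\rceil .$$
For $n=n_k$ and $A_n=\cC_i\setminus\cS$ we may take $x_n=\psi_i'(r_k)$, so that $t_n=r_k$. By \eqref{orders}, $\log^*n_k=k+O(1)$. At $ct_n=r_{k-1}$ we have $M_i/M_{3-i}\to\infty$. Hence Lemma~\ref{lem:leader} applies along each parity class of $k$, with $j=i$ and $\rho=b/a$. It shows that w.h.p.\ the first member of $\cC_i$ appears after position $\exp(\frac12\Delta_n\log(b/a))$, and \eqref{orders} completes the proof. \qed
\end{proof}

\section{Comparison with other rankings}

To judge the length of the correct initial segment in Theorem~\ref{thm:first}, we compare it with the best that any method can achieve. In this section the communities and the seed set are uniformly random, subject to their sizes and to $\cS\subseteq\cC_1$. The upper bound uses the label-swapping argument familiar from exact recovery \cite{abh}.

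\begin{proposition}\label{prop:opt}
Consider the Nibble setting with $a>b$. Let $k_n=\log n/\log\log n$ and $\epsilon>0$. If the non-seeds are ranked by their number of in-neighbors in $\cS$, then w.h.p.\ the first mistake occurs after position $(a/b)^{(1-\epsilon)k_n}$. For any ranking of the non-seeds computed from $(G_n,\cS)$, w.h.p.\ it occurs no later than position $(a/b)^{(1+\epsilon)k_n}$.
\end{proposition}
\begin{proof}
The numbers of in-neighbors in $\cS$ are independent, with law $\mathrm{Bin}(|\cS|,a/n)$ on $\cC_1\setminus\cS$ and $\mathrm{Bin}(|\cS|,b/n)$ on $\cC_2$. Let $k$ be the least integer with $n(sb/2)^k/k!\le1/\log n$. Then $k\sim k_n$, and $n(sb/2)^k/k!\ge(\log n)^{-2}$ for large $n$. So w.h.p.\ no vertex of $\cC_2$ has $k$ or more such in-neighbors. The number of vertices of $\cC_1\setminus\cS$ that do is binomial, with mean at least $(a/b)^k/(C\log^2n)$. This proves the first claim.

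W.h.p.\ all total degrees are at most $k'=(1+\epsilon/2)k_n$, and at least $3n/4$ vertices have total degree at most $12d$. Condition on such a pair $(G_n,\cS)$, and let $U$ consist of the first $r$ vertices of the ranking. Take a labeling with $U\subseteq\cC_1$, and exchange the labels of some $u\in U$ and some $w\in\cC_2$ of total degree at most $12d$. There are at least $rn/4$ ways to do this. Each multiplies the posterior probability by at least $(b/a)^{k'}/C$, since the non-edges at $u$ and $w$ contribute a bounded factor. The new labeling determines $u$, so it arises in at most $n$ ways. Therefore
$$\bbP(U\subseteq\cC_1\mid G_n,\cS)\le4C(a/b)^{k'}/r,$$
which tends to zero for $r=\lfloor(a/b)^{(1+\epsilon)k_n}\rfloor$. \qed
\end{proof}

By this criterion, counting the seeds among the in-neighbors is optimal on the logarithmic scale. PageRank Nibble is not optimal for any fixed damping factor: its exponent $\Delta_n$ is smaller than $k_n$ by a factor of order $\Lambda(\log\log n)\to\infty$.

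\section{Remarks and conclusions}

For $a>b$, the ranking produced by PageRank Nibble starts with a correct segment that is longer than any power of $\log n$ and shorter than any power of $n$. After that, the first mistakes arrive as a Poisson process. Theorem~\ref{thm:ext} explains the gap with Proposition~\ref{prop:opt}. The evidence about the label of a vertex is limited by its degree, and the top-ranked vertices owe their scores to a large in-neighborhood while their own in-degree is much smaller than the maximum.

The limit laws above are sharp in terms of the functions $\psi_i$, but the closed forms in \eqref{orders} hold only up to constants. Because $\log^*n$ grows so slowly, these closed forms and the alternation in Theorem~\ref{thm:alt} should not be read as numerical predictions for networks of realistic size. We have also kept $c$ fixed and assumed two communities of equal size. It remains open whether a damping factor $c_n\to0$ can interpolate between $\Delta_n$ and $k_n$ at all intermediate rates. For a general positive kernel, \eqref{rec} suggests that the lead passes from a community $j$ to the community to which $j$ links with the highest probability. The cycles of this map should then determine which communities can occupy the top of the list.

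\end{document}
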